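# Masking Cannot Replace a Second Scan: Computational Limits of Network Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive methods for network data create two views of each subject by masking, and adaptive masking is designed to cancel the effect of heterogeneous edge noise. We ask whether any efficient method can do so. We study the edge embedding model with $s$ active edges, $r$ latent factors of strength $\lambda$, and unknown noise variances. The data come from $n$ subjects, $m$ of whom are scanned twice. Up to a logarithm, neither the unknown variances nor the second scans affect the minimax rate. We show that both change the best polynomial-time rate, which we determine. In the sparse regime, efficient learning requires $n\lambda^2\approx s^2/r$ from single scans. With known variances, $n\lambda^2\approx s+s^2/r^2$ suffices, and so it does after $m\approx s^2/(r\lambda)^2$ second scans. Thus one second scan can be worth $r$ new subjects, and no augmentation of single scans can imitate it. The upper bound is attained without a warm start. The lower bound follows from the planted clique conjecture when $n$ exceeds either $s^2$ or the number of edges. For smaller samples, which include the case of constant signal strength, we prove the corresponding low-degree bound.

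## 1 Introduction

A central aim of network representation learning is to extract a few latent factors from a population of large networks without using labels. In brain connectivity analysis, each subject contributes one network with thousands of edges. Few edges carry signal, and the noise level differs from edge to edge.

Contrastive learning approaches this problem by comparing two views of the same subject. Ideally the views would be two scans with independent noise. Usually there is only one scan, and the views are made by masking it. Ji et al. (2023) analyzed fixed random masks, which remove the noise variances but leave a bias. Dong et al. (2025) introduced adaptive masks to remove this bias as well. With $d$ edges, $s$ of them active, and $r$ factors of constant strength, they obtain squared error of order $sr\log d/n$. For bounded $r$, this is the minimax rate of sparse principal components analysis (sPCA) under homogeneous noise (Cai et al., 2013; Vu and Lei, 2013). Zhang et al. (2022) proved minimax optimality of a related diagonal correction in the dense setting. These results suggest that unknown variances cost nothing, and that a well-masked scan is as good as two.

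The sparse guarantee, however, assumes an accurate initial estimator (Dong et al., 2025, Assumption 3.4). Even under homogeneous noise, finding one is believed to be hard when $n\ll s^2\wedge d$ (Berthet and Rigollet, 2013; Gao et al., 2017; Brennan and Bresler, 2019; Ding et al., 2024). These lower bounds use one factor, and so they cannot reveal a cost of heterogeneity: for one factor, about $s^2$ samples suffice well beyond the homogeneous model (Vu et al., 2013; Kumar et al., 2026). Computational advantages of paired data have been shown for specially constructed learning tasks (Karchmer, 2024). We know of no such result for the standard factor model.

In this article, we show that unknown variances have a computational cost that grows polynomially with the number of factors. Suppose the factors have strength $\lambda\le1$, that $n\lambda^2\gg s\log d$, and that $m$ subjects are scanned twice. We identify the polynomial-time rate for the squared Frobenius error as

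$$
\frac{sr}{n}+\mathbf 1\{n\lambda^2\le t^2\}\,\min\Big\{r\lambda^2,\ \frac{st}{n},\ \frac{s\lambda}{\sqrt m}\Big\},\qquad t=s\wedge\sqrt d. \tag{1.1}
$$

The first term is statistical and the second is computational. Our contributions are as follows.

First, we attain (1.1) up to logarithms for growing $r$, with no initial estimator and with a constant incoherence bound.

Second, we prove a lower bound from the standard planted clique conjecture. For $n\ge t^2$, it matches (1.1) up to an arbitrarily small power of $d$. It applies to every polynomial-time method, whatever masks, loss or optimizer the method uses. The reduction turns one clique into many factors on a common support and leaves almost no trace in the marginal variances. For $n<t^2$, which includes constant $\lambda$ in the hard regime, our matching evidence is a low-degree bound and not a reduction.

Third, we derive the consequences for trait prediction and edge selection. Rescanning a vanishing fraction of the subjects can turn an intractable problem into an easy one.

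Finally, we show that ordinary sPCA obeys (1.1) with $m=n$. In the sparse regime, not knowing the variances squares the number of factors lost to computation, until all $r$ are lost.

Our notation is as follows. Let $\ell=\log d$. For a matrix $A$, let $\|A\|$ and $\|A\|_F$ be its spectral and Frobenius norms, $A_e$ its $e$th column, $D(A)$ its diagonal part, and $\Delta(A)=A-D(A)$. The matrix $A_{TT}$ agrees with $A$ on $T\times T$ and is zero elsewhere, and $I_T=I_{TT}$. Let $\mathbb O_{d,r}$ be the set of $d\times r$ matrices with orthonormal columns. The constants $c,C$ and those implicit in $\lesssim$ depend only on the constants in our assumptions. A quantity is *negligible* if it is $o(d^{-a})$ for every fixed $a$. We set $1/0=\infty$.

Section 2 describes the model and the estimator. Section 3 gives the upper and lower bounds, Section 4 treats downstream tasks, and Section 5 makes the comparison with sPCA. Proofs are in the Supplementary Appendix.

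## 2 Model and Estimation

### 2.1 Model set-up

We observe vectorized networks

$$
x_i=Qz_i+\xi_i\quad(i\in[n]),\qquad x_i'=Qz_i+\xi_i'\quad(i\in[m]), \tag{2.1}
$$

where $0\le m\le n$. The subject embeddings $z_i\sim N(0,I_r)$ and the noise vectors $\xi_i,\xi_i'\sim N(0,\Sigma)$ are independent. The matrix $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$ is unknown. The rows $q_e$ of $Q\in\mathbb R^{d\times r}$ are the edge embeddings, and $S=\{e:q_e\ne0\}$ has at most $s$ elements. The case $m=0$ is the Gaussian version of the model of Dong et al. (2025).

The target is $L=QQ^\top$. Let $r^*\le r$ be its rank, let $U\in\mathbb O_{d,r^*}$ span its range, and write $\Omega=L+\Sigma$.

Algorithms may be randomized. They are given $s,r,\lambda$ and the constants below. As is customary in reductions to Gaussian models, we allow real arithmetic and sampling from Gaussian and uniform laws.

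### 2.2 Edge screening

Split the subjects into two halves, and let $M_1,M_2$ be the sample second-moment matrices of their first scans. Put $\tau_j=C_0\sqrt{(j+\ell)/n}$ for a large constant $C_0$.

Form a pilot matrix $A_0=\Delta(M_1)$. If $s\le\sqrt d$, also set its entries of magnitude at most $\tau_0$ to zero. Let $V\in\mathbb O_{d,r}$ contain the eigenvectors for its $r$ largest eigenvalues. We put an edge $e$ in $\widehat S$ if at least one of the following holds:

1. $\|\Delta(M_1)_e\|_\infty>\tau_0$;
2. $\langle\Delta(M_1)_e,\Delta(M_2)_e\rangle>\sqrt d\,\tau_0^2$;
3. $\|V^\top\Delta(M_2)_e\|>\tau_r$;
4. $m\ge\ell$ and $m^{-1}\sum_{i\le m}x_{ie}x'_{ie}>C_0\sqrt{\ell/m}$.

Rule 1 is covariance thresholding (Bickel and Levina, 2008). Rule 3 resembles the regression step of Cai et al. (2013). Rule 4 is a paired version of diagonal thresholding (Johnstone and Lu, 2009).

### 2.3 Iterative estimation

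The outer loop of adaptive masking replaces the sample diagonal by the diagonal of the current low-rank fit, as does the method of Zhang et al. (2022). We use a Lipschitz version of this step, because screening may miss entire factors. Let $\phi$ be the continuous function that is zero below $\lambda/4$, equals the identity above $\lambda/2$, and is linear in between. It acts on symmetric matrices through their eigenvalues. The constants $K$ and $\mu$ are those of Section 3.

**Algorithm 1.**

1. Compute $\widehat S$. Set $A=\Delta(M_1)_{\widehat S\widehat S}$ and $G_0=0$.
2. For $j=0,\dots,\lceil\log_2n\rceil$, set $X_j=\phi(A+G_j)$, and let $G_{j+1}$ be $D(X_j)$ with its entries clipped to $[0,K\lambda\mu]$.
3. Output the last iterate $X_j$ as $\widehat L$.

## 3 Theoretical Guarantees

We first bound the error of Algorithm 1 and compare it with the minimax rate. We then turn to computational lower bounds. The following four conditions are in force throughout.

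**Assumption 3.1.** The noise variances satisfy $\max_e\sigma_e^2\le1$.

**Assumption 3.2.** The nonzero eigenvalues of $L$ lie in $[\lambda,K\lambda]$, where $0<\lambda\le1$ and $K\ge2$ is a constant.

**Assumption 3.3.** We have $\max_e(UU^\top)_{ee}\le\mu$, for a constant $\mu>0$ with $2\sqrt\mu+8K\mu\le1/4$.

**Assumption 3.4.** As $d\to\infty$, we have $d^{c}\le s\le d/2$, $n\le d^{C}$, $r=o(s)$, and $s\ell=o(n\lambda^2)$.

Let $\Theta$ be the set of pairs $(L,\Sigma)$ in Section 2.1 that satisfy Assumptions 3.1 to 3.3. Dong et al. (2025) take $\lambda\asymp1$ and require incoherence of order $1/r$. Here $\lambda$ may vanish, and $\mu$ does not depend on $r$. The last part of Assumption 3.4 is the usual sample size condition for sPCA with unlimited computation.

**Theorem 3.1.** *Algorithm 1 runs in polynomial time. For a constant $C_1$, uniformly over $\Theta$ and with probability $1-O(d^{-5})$,*

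$$
\|\widehat L-L\|_F^2\lesssim\frac{s(r+\ell)}n+\mathbf 1\{n\lambda^2<C_1t^2\ell\}\min\Big\{r\lambda^2,\ \frac{st\ell}n,\ s\lambda\sqrt{\frac\ell m}\Big\}.
$$

The second term disappears when running time is unrestricted. We record this benchmark, which follows by standard arguments.

**Theorem 3.2.** *For every $0\le m\le n$, some estimator has squared error $O(s(r+\ell)/n)$ with probability $1-o(1)$, uniformly over $\Theta$. Every estimator has squared error at least $csr/n$ with probability at least $1/2$ at some point of $\Theta$ with $\Sigma=I$.*

Our main result rests on the planted clique conjecture, in the form used by Brennan et al. (2018). See Hirahara and Shimizu (2024) for equivalences among its versions.

**Assumption 3.5 (planted clique).** Let $p\to\infty$ and $\limsup\log\kappa/\log p<1/2$. Consider testing the random graph $G(p,1/2)$ against the same graph with a clique added on $\kappa$ uniformly random vertices. For every sequence of randomized polynomial-time tests, the sum of the two error probabilities is at least $1-o(1)$.

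The hard instances consist of $b$ blocks, each with $\kappa$ edges and $k$ factors. For an integer $\kappa\le s$ with $n\lambda^2\le\kappa^2/\ell^7$, define

$$
k=r\wedge\Big\lfloor\frac{\kappa^2}{n\lambda^2\ell^7}\wedge\frac{\kappa}{\sqrt m\,\lambda\ell^3}\Big\rfloor,\qquad b=\lfloor s/\kappa\rfloor\wedge\lfloor r/k\rfloor,\qquad r_0=bk. \tag{3.1}
$$

Since $m\le n$, we have $k\ge1$. Using $\lfloor x\rfloor\ge x/2$ for $x\ge1$ gives

$$
r_0\lambda^2\ge\frac14\min\Big\{r\lambda^2,\ \frac{s\kappa}{n\ell^7},\ \frac{s\lambda}{\sqrt m\,\ell^3}\Big\}. \tag{3.2}
$$

**Theorem 3.3.** *Suppose Assumption 3.5 holds. Fix $\epsilon\in(0,1/2)$, let $\kappa=\lfloor s\wedge(n\wedge d)^{1/2-\epsilon}\rfloor$, and suppose $n\lambda^2\le\kappa^2/\ell^7$. There is a prior on $\Theta$ under which $L$ has rank $r_0$ and the following statements hold.*

*(a) Every polynomial-time estimator $\widehat U\in\mathbb O_{d,r_0}$ satisfies $\mathbb E\|\widehat U^\top U\|_F^2=o(r_0)$.*

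*(b) Every polynomial-time estimator $\widehat L$ satisfies $\|\widehat L-L\|_F^2\ge r_0\lambda^2/5$ with probability $1-o(1)$.*

If $s\le(n\wedge d)^{1/2-\epsilon}$, then $\kappa=t=s$. Theorems 3.1 to 3.3 then establish (1.1) up to logarithms, both in its value and in the location of its jump. More generally, $n\ge t^2$ implies $\kappa\ge\lfloor t^{1-2\epsilon}\rfloor$, and the loss is an arbitrarily small power of $d$. After division by $\lambda^2$, the rate (1.1) depends on $(n,m,\lambda)$ only through $n\lambda^2$ and $m\lambda^2$. Every pair of these effective sample sizes is therefore covered once $\lambda$ is small enough.

For $m=0$ and $n\lambda^2\ll s^2\ll d$, the rate is $r\lambda^2\wedge s^2/n$. Entrywise thresholding already attains this rate off the diagonal, up to a logarithm, without using low rank. In this regime, an efficient method gains at most logarithmic factors from the latent factor structure.

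The hypotheses of Theorem 3.3 force $\lambda\le n^{-\epsilon}$, and we do not have a reduction for constant $\lambda$. The next theorem is unconditional and covers all $\lambda\le1$.

**Theorem 3.4.** *Fix $\epsilon\in(0,1/2)$, let $\kappa=\lfloor s\wedge d^{1/2-\epsilon}\rfloor$, and suppose $n\lambda^2\le\kappa^2/\ell^7$. There are a prior on $\Theta$ of rank $r_0$ and two distributions $P_0,P_1$, with $P_0$ standard Gaussian, that have the following properties.*

*(a) Uniformly over nonconstant polynomials $h$ of degree at most $\ell^2$,*
$$|\mathbb E_{P_1}h-\mathbb E_{P_0}h|=o\big(\sqrt{\operatorname{Var}_{P_0}h}\big).$$

*(b) A polynomial-time estimator that violates either conclusion of Theorem 3.3 under this prior yields a polynomial-time test of $P_0$ against $P_1$. The test has vanishing level, and its power is bounded away from zero along a subsequence.*

Part (a) is the usual low-degree evidence that no such test exists (Wein, 2025). It is not a proof of hardness for all algorithms, and the general low-degree conjecture has counterexamples (Mao, 2026). When $\lambda=1$, $\kappa=s$ and $r=o(\sqrt s)$, this prior satisfies Assumptions 3.1 to 3.3 of Dong et al. (2025).

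## 4 Downstream Tasks

The same thresholds govern how useful the learned representation is. In this section we suppose $s\le(n\wedge d)^{1/2-\epsilon}$ for a fixed $\epsilon>0$.

### 4.1 Trait prediction task

Suppose $r^*=r$ and $\Sigma\succeq I/2$. A new subject has the trait $\langle w,z_0\rangle$, where $w$ is a unit vector. We predict it from the representation $W^\top x_0$, where $W\in\mathbb O_{d,r}$. The proportion of variance explained by the best predictor, averaged over uniform $w$, is

$$
R^2(W)=r^{-1}\operatorname{tr}\{W^\top LW(W^\top\Omega W)^{-1}\}.
$$

**Theorem 4.1.** *(a) Suppose $n\lambda^2\gg s^2\ell/r$ or $m\lambda^2\gg s^2\ell/r^2$. Then the leading $r$ eigenvectors $\widehat U$ of the output of Algorithm 1 satisfy $R^2(\widehat U)/R^2(U)\to1$ in probability.*

*(b) Suppose $n\lambda^2\le s^2/(r\ell^7)$ and $m\lambda^2\le s^2/(r^2\ell^6)$. Under Assumption 3.5, there is a prior for which every polynomial-time $\widehat U\in\mathbb O_{d,r}$ satisfies $R^2(\widehat U)/R^2(U)\to0$ in probability.*

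For example, take $s=d^{0.4}$, $r=s^{0.45}$, $\lambda=s^{-0.3}$ and $n=s^{2.1}$. Single scans contain enough information for consistent estimation, but no efficient method learns a useful linear representation from them. Rescanning $m=s^{1.8}=o(n)$ subjects gives oracle performance in polynomial time.

### 4.2 Edge selection task

The goal here is exact recovery of $S$.

**Theorem 4.2.** *(a) If $\lambda\|q_e\|^2\ge C\min\{s\ell/n,\lambda\sqrt{\ell/m}\}$ for all $e\in S$, then $\widehat S=S$ with probability $1-o(1)$.*

*(b) Suppose Assumption 3.5 holds and $n\lambda^2\le s^2/\ell^7$. There is a prior under which every active edge satisfies*
$$\lambda\|q_e\|^2\gtrsim\min\{r\lambda^2/s,\ s/(n\ell^7),\ \lambda/(\sqrt m\,\ell^3)\},$$
*and every polynomial-time algorithm recovers $S$ with probability $o(1)$.*

The term $r\lambda^2/s$ in (b) only reflects the largest signal that $s$ edges can all carry under Assumption 3.2.

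## 5 Comparison with Sparse PCA

We now consider ordinary sPCA, where $\Sigma=I$ is known and there are no second scans. In rule 4, replace the statistic by $(M_1)_{ee}-1$ and put $m=n$.

**Theorem 5.1.** *In this model, Theorems 3.1, 3.3 and 3.4 hold with $m$ replaced by $n$ in all formulas.*

The term $s\lambda/\sqrt n$ is familiar from the analysis of diagonal thresholding (Birnbaum et al., 2013). Theorem 5.1 shows that, with many factors, other efficient methods incur it too. The table compares the rates for $s\ll n\lambda^2\ll s^2\ll d$. Logarithms are omitted, and the lower bounds are understood as in Section 3.

| Setting | Squared error divided by $\lambda^2$ | $n\lambda^2$ needed for error $o(r\lambda^2)$ |
|---|---|---|
| Unlimited time, either model | $sr/(n\lambda^2)$ | $s$ |
| Polynomial time, known variances | $sr/(n\lambda^2)+\min\{r,\ s/\sqrt{n\lambda^2}\}$ | $s+s^2/r^2$ |
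| Polynomial time, unknown variances | $\min\{r,\ s^2/(n\lambda^2)\}$ | $s^2/r$ |

At $r=\sqrt s$, ordinary sPCA has no gap between the statistical and computational sample sizes. Unknown variances open a gap from $s$ to $s^{3/2}$.

The entries of $L$ explain the difference. For unstructured loadings, a diagonal entry has size $\lambda r/s$, whereas an off-diagonal entry has size $\lambda\sqrt r/s$. The diagonal is thus the best guide to the active edges. Noise variances that differ from one by only $O(\lambda r/s)$ can erase it. Adaptive masking can restore the diagonal after the active edges are found, while a second scan reveals it beforehand.

# Supplementary Appendix

Appendix A contains standard tools. Appendices B, C and D prove the results of Sections 3, 4 and 5. Throughout, $d$ is sufficiently large.

## A Auxiliary Lemmas

**Lemma A.1** (Wainwright, 2019, Theorem 6.5). *Let $M$ be the second-moment matrix of $n$ independent $N(0,\Omega)$ vectors, with $\|\Omega\|\le C$. Let $P$ be a fixed orthogonal projector of rank $j$, and let $u\ge1$. With probability at least $1-Ce^{-u}$,*
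$$\|P(M-\Omega)P\|\lesssim\sqrt{(j+u)/n}+(j+u)/n.$$

We use the following consequence. Let $W\in\mathbb O_{d,j}$, with $j\le r$, be independent of a second-moment matrix $M$ formed from at least $\lfloor n/2\rfloor$ first scans. With probability $1-O(d^{-5})$,

$$
\max_e\|W^\top\Delta(M-L)_e\|\le\tau_j. \tag{A.1}
$$

Indeed, the $e$th vector equals $\widetilde W^\top(M-\Omega)_e$, where $\widetilde W$ is $W$ with row $e$ set to zero. Apply Lemma A.1 to the span of $\widetilde W$ and the $e$th basis vector, and take a union bound.

**Lemma A.2.** *Let $d^c\le\kappa\le d$ and $k\le\kappa/\ell^7$. A uniform matrix $g\in\{\pm1\}^{\kappa\times k}$, with rows $g_e$, satisfies the following except with negligible probability:*

$$
\max_{e\ne f}|\langle g_e,g_f\rangle|\le\sqrt k\,\ell,\qquad\|g^\top g/\kappa-I\|\le1/\ell. \tag{A.2}
$$

*Proof.* The first bound follows from Hoeffding's inequality. By Vershynin (2012, Theorem 5.39), all singular values lie within $C\sqrt k+u$ of $\sqrt\kappa$ with probability at least $1-2e^{-cu^2}$. Take $u=\ell$. ∎

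**Lemma A.3.** *(a) For symmetric $A,B$, we have $\|\phi(A)-\phi(B)\|_F\le2\|A-B\|_F$.*

*(b) If $\widehat U$ contains the leading $r^*$ left singular vectors of a matrix $\widehat L$, then*
$$\lambda^2(r^*-\|\widehat U^\top U\|_F^2)\le4\|\widehat L-L\|_F^2.$$

*Proof.* (a) Let $(\alpha_i,u_i)$ and $(\beta_j,v_j)$ be the eigenpairs of $A$ and $B$. The squared left side is $\sum_{i,j}(\phi(\alpha_i)-\phi(\beta_j))^2\langle u_i,v_j\rangle^2$, and $\phi$ is 2-Lipschitz.

(b) Put $R=I-\widehat U\widehat U^\top$. The Eckart–Young theorem gives $\|R\widehat L\|_F\le\|\widehat L-L\|_F$. Hence $\lambda\|RU\|_F\le\|RL\|_F\le2\|\widehat L-L\|_F$. ∎

The next lemma is the rejection kernel of Ma and Wu (2015) and Brennan et al. (2018).

**Lemma A.4.** *Let $F_0,F_1$ be efficiently samplable laws with an efficiently computable likelihood ratio $\Lambda=dF_1/dF_0$. Suppose $F_1(\Lambda>2)$ is negligible. There is an efficient randomized map that sends the bit $1$ to $F_1$ and a fair bit to $F_0$, up to negligible total variation.*

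*Proof.* On input $1$, sample from $F_1$. On input $0$, repeatedly draw $Y\sim F_0$ and accept it with probability $(1-\Lambda(Y)/2)_+$. Each round succeeds with probability at least $1/2$, so we may stop after $\lceil\ell^2\rceil$ rounds. The accepted law is proportional to $(2F_0-F_1)_+$. The negative part of $2F_0-F_1$ has mass at most $F_1(\Lambda>2)$. Thus the accepted law is negligibly far from $2F_0-F_1$, and its average with $F_1$ is negligibly far from $F_0$. ∎

## B Proofs for Section 3

Supporting lemmas are stated where they are needed and proved in Section B.5.

### B.1 Proof of Theorem 3.1

**Lemma B.1.** *Let $A_0$ be any symmetric pilot computed from the first half of the subjects. With probability $1-O(d^{-5})$, we have $\widehat S\subseteq S$, and every $e\notin\widehat S$ satisfies*
$$\|L_e\|^2\lesssim\min\{t\ell/n,\ \lambda\sqrt{\ell/m}\}.$$
*On the same event, if $\|A_0-\Delta(L)\|\le\lambda/16$, then every $e\notin\widehat S$ also satisfies $\|L_e\|^2\lesssim(r+\ell)/n$.*

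**Lemma B.2.** *With probability $1-O(d^{-5})$, simultaneously for all sets $\widehat S\subseteq S$, the iteration in Algorithm 1 gives*
$$\|\widehat L-L\|_F^2\lesssim\frac{sr^*}n+\sum_{e\notin\widehat S}\|L_e\|^2.$$

The sum in Lemma B.2 has at most $s$ nonzero terms and is at most $\|L\|_F^2\le K^2r\lambda^2$. Together with Lemma B.1, this proves the theorem when $n\lambda^2<C_1t^2\ell$.

In the other case, it suffices to check the condition on the pilot. If $s\le\sqrt d$, Lemma A.1 shows that $A_0-\Delta(L)$ is supported on $S\times S$, with entries of magnitude at most $2\tau_0$. Its norm is at most $2s\tau_0$. If $s>\sqrt d$, then $d\le n$, and Lemma A.1 bounds the norm by $C\sqrt{d/n}$. Both bounds are at most $\lambda/16$ for large $C_1$. ∎

### B.2 Proof of Theorem 3.2

For the upper bound, we change only the pilot. Define $\|A\|_{(s)}=\max_{|T|\le2s}\|A_{TT}\|$. By Lemma A.1 and a union bound, with probability $1-o(1)$,
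$$\eta:=\|\Delta(M_1-L)\|_{(s)}\lesssim\sqrt{s\ell/n}=o(\lambda).$$
Among matrices $A_0=\Delta(M_1)_{TT}$ with $|T|\le s$, choose one that minimizes $\|\Delta(M_1)-A_0\|_{(s)}$. The choice $T=S$ gives at most $2\eta$. The difference $A_0-\Delta(L)$ involves at most $2s$ coordinates, so its norm is at most $3\eta$. Lemmas B.1 and B.2 give the bound.

For the lower bound, let $s_0=\lfloor s/2\rfloor$. Choose $U_0\in\mathbb O_{s_0,r}$ whose columns are constant on disjoint supports of size $\lfloor s_0/r\rfloor$. At least half of the sign matrices $g\in\{\pm1\}^{s_0\times r}$ satisfy $\|g\|\le2\sqrt{s_0}$, by the singular value bound used in Lemma A.2. Greedy packing selects $e^{csr}$ of them with pairwise Hamming distance at least $s_0r/4$. Set

$$
Q_g=\sqrt\lambda\begin{pmatrix}U_0\\ \delta g/\sqrt{s_0}\\0\end{pmatrix},\qquad\delta^2=\frac{c's}{n\lambda^2},\qquad\Sigma=I.
$$

Since $\delta=o(1)$ and $r=o(s)$, these parameters lie in $\Theta$. Distinct members satisfy $\|L_g-L_{g'}\|_F^2\asymp\lambda^2\delta^2r=c'sr/n$. All covariance matrices, including those of pairs of scans, dominate the identity. The Kullback–Leibler divergences are therefore at most $Cn\|L_g-L_{g'}\|_F^2\le C'c'sr$. Fano's inequality gives the claim for small $c'$. ∎

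### B.3 Proof of Theorem 3.3

We first reduce estimation to testing for a single block. We then generate that testing problem from a graph. Note that (3.1) and $n\lambda^2\ge s\ge\kappa$ give $k/\kappa\le\ell^{-7}$.

Draw $g\in\{\pm1\}^{\kappa\times k}$ uniformly subject to (A.2). A *block* consists of a fixed variance $\sigma^2\in[1/2,1]$ and a positive semidefinite matrix $L^{(1)}$ that is efficiently computable from $g$. We require that $L^{(1)}$ have the same range as $g$, with nonzero eigenvalues in $[\lambda,2\lambda]$. By (A.2), the projector onto this range has diagonal entries in $[k/(2\kappa),2k/\kappa]$.

The associated *prior* places $b$ independent blocks on uniformly random disjoint ordered sets of $\kappa$ coordinates. All other coordinates have zero loading and unit variance. This prior is supported on $\Theta$ and has rank $r_0$.

The associated *block test*, in dimension $p\le d/2$, has $2n$ subjects, the first $m$ of whom are scanned twice. Under $P_0$, we have $L=0$ and $\Sigma=I$. Under $P_1$, a single block is placed at random among the $p$ coordinates.

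**Lemma B.3.** *Suppose a polynomial-time estimator violates conclusion (a) or (b) of Theorem 3.3 under the prior. Then there is a polynomial-time test of $P_0$ against $P_1$ with level $O(d^{-5})$, whose power is bounded away from zero along a subsequence.*

The next lemma converts noisy copies of a matrix into Gaussian samples. The comparison of Wishart and Wigner matrices used by Brennan and Bresler (2019) needs a sample size much larger than $p^3$. Bresler and Harbuzova (2025) treat the opposite direction. We instead simulate an autoregression and absorb the observation noise into its innovations. A similar noise correction appears in stochastic gradient samplers (Ahn et al., 2012). Put

$$
f(x)=\frac{3}{4-(1+x)^2},\qquad T=\lceil\ell^2\rceil,
$$

and note that $f(0)=1$ and $f'(0)=2/3$.

**Lemma B.4.** *Let $p\le n$, and let $B$ be an unknown symmetric $p\times p$ matrix with $\|B\|\le1/2$. Suppose we are given $Y_j=B+\Xi_j/\sqrt{12n}$ for $0\le j<T$, where all entries of all the $\Xi_j$ are independent standard normals. In polynomial time, one can generate $2n$ independent samples from $N(0,f(B))$, up to negligible total variation.*

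*Step 1: the block.* Let $p=\lfloor(n\wedge d)/2\rfloor$, $a=9\lambda/\kappa$ and $\delta=1-f(-ak)$. Define

$$
L^{(1)}=\tfrac14\{f(agg^\top-akI)-f(-ak)I\},\qquad\sigma^2=1-\delta/4.
$$

This matrix vanishes on the orthogonal complement of the range of $g$. The nonzero eigenvalues of $agg^\top$ are $(9+o(1))\lambda$. The hypotheses give $\lambda\le n^{-\epsilon}=o(1)$, so the nonzero eigenvalues of $L^{(1)}$ are $(3/2+o(1))\lambda$. Also $0<\delta\le ak=o(1)$. Hence this is a block.

Every row of $g$ has squared norm $k$, so $agg^\top-akI=a\Delta(gg^\top)$. Place the block on $S\subseteq[p]$, and let $B$ equal $a\Delta(gg^\top)$ on $S\times S$ and zero elsewhere. Then

$$
f(B)=I+4L-\delta I_S. \tag{B.1}
$$

This identity also holds under the null, with $S=\emptyset$ and $B=L=0$.

*Step 2: the input bits.* Suppose for now that we have independent bits indexed by the unordered pairs and the single elements of $[p]$. Those indexed within $S$ equal $1$, and the others are fair. Here $S$ is either empty or a uniform $\kappa$-subset. Step 5 obtains such bits from a graph.

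*Step 3: the off-diagonal entries.* Draw independent uniform vectors $g_e\in\{\pm1\}^k$ for all $e\in[p]$. Except with negligible probability, all distinct pairs satisfy $|\langle g_e,g_f\rangle|\le\sqrt k\,\ell$, and the rows indexed by $S$ satisfy (A.2).

Apply Lemma A.4 to each pair bit, with $F_0=N(0,1)$ and $F_1=N(1/\ell,1)$. Append $2T-1$ independent standard normals to the output, and multiply by an orthogonal matrix with first column $(2T)^{-1/2}(1,\dots,1)^\top$. This is Gaussian cloning (Brennan et al., 2018). It produces $2T$ independent variables with law

$$
N(\theta\,\mathbf 1\{e,f\in S\},1),\qquad\theta=\frac1{\ell\sqrt{2T}}\ge\frac1{2\ell^2}.
$$

Multiply them by $a\langle g_e,g_f\rangle/\theta$. Their mean becomes $B_{ef}$. Their variance is known, and by (3.1) it is at most

$$
\frac{324\lambda^2k\ell^6}{\kappa^2}\le\frac{324}{n\ell}\le\frac1{12n}.
$$

Add independent Gaussian noise to make the variance exactly $1/(12n)$. Use the results as the $(e,f)$ and $(f,e)$ entries of $Y_0,\dots,Y_{T-1}$. Since $B$ has zero diagonal, fill the diagonals with independent $N(0,1/(12n))$ variables. We have $\|B\|=O(\lambda)=o(1)$, so Lemma B.4 produces independent $y_1,\dots,y_{2n}$ with covariance (B.1).

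*Step 4: the second scans.* Apply Lemma A.4 to each single-element bit, with

$$
F_0=N(0,1)^{\otimes2m},\qquad F_1=N(0,1+\delta/2)^{\otimes m}\otimes N(0,1-\delta/4)^{\otimes m}.
$$

To check its hypothesis, write the variances under $F_1$ as $1+\rho_j$. By (3.1), $\|\rho\|\le\sqrt m\,ak\le9/\ell^3$. Under $F_1$, the log likelihood ratio is $\frac12\sum_j\{\rho_jZ_j^2-\log(1+\rho_j)\}$, with independent standard normal $Z_j$. Its mean is $O(\|\rho\|^2)$. By Bernstein's inequality, it exceeds $\log2$ with probability at most $2e^{-c\ell^3}$.

We obtain independent vectors $u_i^+\sim N(0,I+\frac\delta2I_S)$ and $u_i^-\sim N(0,I-\frac\delta4I_S)$ for $i\le m$. Write $\Sigma=I-\frac\delta4I_S$. With fresh $w_i\sim N(0,I)$, output

$$
x_i,\ x_i'=\frac{y_i+u_i^+}2\pm\frac{u_i^-}{\sqrt2}\quad(i\le m),\qquad x_i=\frac{y_i+\sqrt3\,w_i}2\quad(i>m).
$$

By (B.1), every output vector has covariance $L+\Sigma$, and $\operatorname{Cov}(x_i,x_i')=L$. Given $S$ and the signs, the outputs are jointly Gaussian and independent across subjects. Up to negligible total variation, their law is therefore $P_0$ if $S$ is empty and $P_1$ otherwise.

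*Step 5: the graph.* Take a planted clique instance with $p+1$ vertices and clique size $\kappa+1$. For a vertex $v$, use the edges not incident to $v$ as the pair bits, and the edges incident to $v$ as the single-element bits. Under the null, all bits are fair. If $v$ is a uniformly chosen clique vertex, the bits have the planted law of Step 2.

Suppose that (a) or (b) fails. For every $v$, run Steps 3 and 4 followed by the test of Lemma B.3. Reject if any run rejects. By a union bound, the level is $o(1)$. The power is at least that of the run at a uniformly chosen clique vertex, so it is bounded away from zero along a subsequence.

The running time is polynomial in $p$, since $p\ge d^c/3$. Moreover, $\limsup\log(\kappa+1)/\log(p+1)\le1/2-\epsilon$. This contradicts Assumption 3.5. ∎

### B.4 Proof of Theorem 3.4

Take $p=\lfloor d/2\rfloor$, $a=3\lambda/(2\kappa)$ and $\rho=ak$. Use the block $L^{(1)}=agg^\top$, $\sigma^2=1-\rho$. Part (b) is Lemma B.3, whose proof does not require $p\le n$.

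For part (a), replace each pair of scans by $(x_i\pm x_i')/\sqrt2$. This preserves $P_0$ and the degree of a polynomial. Given $(S,g)$, the stacked data have law $N(0,I+H)$, where $H$ is block diagonal. It has $2n-m$ blocks equal to $\Delta(L)$, $m$ equal to $2\Delta(L)+\rho I_S$, and $m$ equal to $-\rho I_S$.

Let $c_\alpha(H)$ be the mean of the orthonormal Hermite polynomial with index $\alpha$ under $N(0,I+H)$. The identity
$$\mathbb E\,e^{\langle u,x\rangle-\|u\|^2/2}=e^{u^\top Hu/2}$$
shows that $c_\alpha=0$ for odd $|\alpha|$, and that $c_\alpha$ is a homogeneous polynomial of degree $j$ in $H$ when $|\alpha|=2j$. For small $H,H'$, a Gaussian integral shows that the two likelihood ratios have inner product $\det(I-HH')^{-1/2}$ in $L^2(P_0)$. Comparing homogeneous parts gives

$$
\sum_{|\alpha|=2j}c_\alpha(H)c_\alpha(H')=[z^j]\det(I-zHH')^{-1/2}, \tag{B.2}
$$

where $[z^j]$ extracts a power series coefficient. Both sides are polynomials in $H,H'$, so smallness is not needed. If $\beta_i$ are the eigenvalues of $HH'$, expanding $\prod_i(1-z\beta_i)^{-1/2}$ bounds (B.2) in absolute value by $(\sum_i|\beta_i|)^j$.

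Let $H,H'$ come from independent draws, and put $J=S\cap S'$. Let $H_J$ restrict every block of $H$ to $J\times J$. The products $HH'$ and $H_JH_J'$ have the same traces of all positive powers, and hence the same nonzero eigenvalues. By (A.2) and (3.1),

$$
\sum_i|\beta_i|\le\|H_J\|_F\|H_J'\|_F\le(5na^2k\ell^2+2m\rho^2)|J|^2\le C\ell^{-5}|J|^2.
$$

The $i$th factorial moment of $|J|$ is at most $(\kappa^2/p)^i$, and $\kappa^2/p=o(1)$. Expanding powers in falling factorials gives $\mathbb E|J|^{2j}\le(2j)^{2j}\kappa^2/p$. Parseval's identity now yields

$$
\sup_{\deg h\le\ell^2}\frac{(\mathbb E_{P_1}h-\mathbb E_{P_0}h)^2}{\operatorname{Var}_{P_0}h}
=\sum_{1\le|\alpha|\le\ell^2}\{\mathbb Ec_\alpha(H)\}^2
\le\frac{\kappa^2}p\sum_{j\ge1}(C/\ell)^j=o(1).\qquad∎
$$

### B.5 Proofs of supporting lemmas

Each column $L_e$ lies in the range of $U$. Assumptions 3.2 and 3.3 therefore give

$$
L_{ee}\le\sqrt\mu\,\|L_e\|,\qquad L_{ee}\le K\lambda\mu,\qquad\lambda L_{ee}\le\|L_e\|^2\le K\lambda L_{ee}. \tag{B.3}
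$$

In particular, $\|L_e\|^2\le2\|\Delta(L)_e\|^2$.

**Proof of Lemma B.1.** Each concentration bound below holds for all edges with probability $1-O(d^{-5})$.

*Rule 1.* By Lemma A.1, the entries of $\Delta(M_1-L)$ have magnitude at most $\tau_0$. No inactive edge is selected, and an unselected edge has $\|\Delta(L)_e\|^2\le4s\tau_0^2$.

*Rule 2.* We may assume $\Omega_{ee}>0$. Put $w=\Delta(L)_e$. Gaussian regression on coordinate $e$ gives
$$\Delta(M_j)_e=\alpha_jw+\varepsilon_j,\qquad\alpha_j=(M_j)_{ee}/\Omega_{ee}.$$
Given the observations of coordinate $e$, the vectors $\varepsilon_1,\varepsilon_2$ are independent centered Gaussians with covariances at most $C\alpha_jI/n$. Gaussian tail bounds give

$$
\alpha_j\in[1/2,2],\qquad|\langle w,\varepsilon_j\rangle|\le\|w\|\tau_0,\qquad|\langle\varepsilon_1,\varepsilon_2\rangle|\le C\sqrt{d\ell}/n\le\sqrt d\,\tau_0^2.
$$

For the last bound, condition on $\varepsilon_1$, which has norm at most $C\sqrt{d/n}$. Thus no inactive edge is selected. An unselected edge satisfies $\|w\|^2/4-4\|w\|\tau_0\le2\sqrt d\,\tau_0^2$, so $\|w\|^2\lesssim\sqrt d\,\ell/n$.

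*Rule 3.* By (A.1), no inactive edge is selected, and an unselected edge has $\|V^\top\Delta(L)_e\|\le2\tau_r$.

Suppose $\|A_0-\Delta(L)\|\le\lambda/16$. Then $\|A_0-L\|\le\lambda/8$, since $K\mu\le1/32$. The leading $r^*$ eigenvectors $V_*$ of $A_0$ have eigenvalues at least $7\lambda/8$. Since $\|(I-UU^\top)A_0\|\le\lambda/8$, we get $\|(I-UU^\top)V_*\|\le1/7$. All singular values of the square matrix $V_*^\top U$ therefore exceed $1/2$. By (B.3),
$$\|V^\top\Delta(L)_e\|\ge(1/2-\sqrt\mu)\|L_e\|.$$
Hence an unselected edge has $\|L_e\|\lesssim\tau_r$.

*Rule 4.* If $m\ge\ell$, Lemma A.1 shows that the statistic is within $C_0\sqrt{\ell/m}$ of $L_{ee}$. No inactive edge is selected, and (B.3) gives $\|L_e\|^2\lesssim\lambda\sqrt{\ell/m}$ for unselected edges. If $m<\ell$, this bound is automatic, since $\|L_e\|^2\le K^2\lambda^2$. ∎

**Proof of Lemma B.2.** The case $r^*=0$ is trivial. Otherwise write $A=\Delta(L)+E_1+E_2$, where

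$$
E_1=\Delta(M_1-L)_{\widehat S\widehat S},\qquad E_2=\Delta(L)_{\widehat S\widehat S}-\Delta(L).
$$

Lemma A.1 on the fixed set $S$ gives $\|E_1\|\le\eta:=C\sqrt{s/n}=o(\lambda)$ for all $\widehat S\subseteq S$. Also $\|E_2\|_F^2\le2\sum_{e\notin\widehat S}\|L_e\|^2$.

Put $Z_j=G_j-D(L)$. Clipping ensures $\|Z_j\|\le K\lambda\mu$. Define $\widetilde X=\phi(L+E_1+Z_j)$ and $H=\widetilde X-L$. By Lemma A.3,
$$\|X_j-\widetilde X\|_F\le2\|E_2\|_F.$$

Since $\|E_1+Z_j\|\le2K\lambda\mu\le\lambda/16$, the matrix $\widetilde X$ is the rank-$r^*$ truncation of $L+E_1+Z_j$. Hence $\|H\|\le4K\lambda\mu$. In the same way, $\phi(L+E_1)-L$ has rank at most $2r^*$ and norm at most $2\eta$. Lemma A.3 then gives

$$
\|H\|_F\le2\sqrt{2r^*}\,\eta+2\|Z_j\|_F. \tag{B.4}
$$

Let $P=UU^\top$ and $R=I-P$. The matrix $\widetilde X$ has rank $r^*$ and $U^\top\widetilde XU\succeq\lambda I/2$, so its Schur complement vanishes:
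$$RHR=RHU(U^\top\widetilde XU)^{-1}U^\top HR.$$
It follows that $\|RHR\|_F\le8K\mu\|H\|_F$. By Cauchy–Schwarz and Assumption 3.3, both $D(PH)$ and $D(RHP)$ have Frobenius norm at most $\sqrt\mu\|H\|_F$. Since $H=PH+RHP+RHR$, we obtain $\|D(H)\|_F\le\|H\|_F/4$.

Clipping cannot increase the distance to $D(L)$. Therefore
$$\|Z_{j+1}\|_F\le\tfrac12\|Z_j\|_F+\sqrt{r^*}\,\eta+2\|E_2\|_F.$$
Since $\|Z_0\|_F\le K\sqrt{r^*}$, the last iterate has $\|Z_j\|_F\lesssim\sqrt{r^*}\eta+\|E_2\|_F$. Combine this with (B.4) and the bound on $X_j-\widetilde X$. ∎

**Proof of Lemma B.3.** By Lemma A.3(b), a violation of (b) gives a violation of (a). So suppose $\mathbb E\|\widehat U^\top U\|_F^2\ge\gamma r_0$ along a subsequence, for a constant $\gamma>0$. We stop the estimator at its polynomial time bound and substitute a fixed matrix if its output is not in $\mathbb O_{d,r_0}$.

Given data from the block test, append $d-p$ simulated coordinates. They carry $b-1$ independent blocks, with unit noise elsewhere. There is room because $b\kappa\le s\le d/2$. Permute all $d$ coordinates uniformly at random. Under $P_1$, the resulting parameter is a draw from the prior, whose first block is the input block.

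Run the estimator on the first $n$ subjects and their $m$ second scans. Let $M$ be the second-moment matrix of the other $n$ subjects. Reject if
$$\|\widehat U^\top\Delta(M)_e\|>\tau_{r_0}$$
for one of the $p$ input coordinates $e$. Under $P_0$, these coordinates have $L_e=0$, so (A.1) gives level $O(d^{-5})$.

Under $P_1$, let $S_j$ be the support of block $j$, and let $U_j$ be an orthonormal basis of its range. We have $\|\widehat U^\top U\|_F^2=\sum_j\|\widehat U^\top U_j\|_F^2$. The blocks are exchangeable, and the estimator does not see their labels. Thus $\mathbb E\|\widehat U^\top U_1\|_F^2\ge\gamma k$. This variable is at most $k$, so it is at least $\gamma k/2$ with probability at least $\gamma/2$. On that event,

$$
\sum_{e\in S_1}\|\widehat U^\top L_e\|^2\ge\frac{\gamma\lambda^2k}2,\qquad\sum_{e\in S_1}L_{ee}^2\le\frac{16\lambda^2k^2}\kappa=o(\lambda^2k).
$$

Hence some $e\in S_1$ has $\|\widehat U^\top\Delta(L)_e\|^2\ge\gamma\lambda^2k/(4\kappa)$. On the other hand, $r_0\le sk/\kappa$, and so
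$$\tau_{r_0}^2\lesssim\frac k\kappa\cdot\frac{s\ell}n=o(\lambda^2k/\kappa).$$
By (A.1), the power is at least $\gamma/2-o(1)$. ∎

**Proof of Lemma B.4.** Start from $X_0=0\in\mathbb R^{2n\times p}$. Stop with an arbitrary output if $\|X_j\|^2>36n$. Otherwise, draw a fresh $2n\times p$ standard Gaussian matrix $W_j$ and set

$$
X_{j+1}=\frac12X_j(I+Y_j)+\Big(\frac34I-\frac{X_jX_j^\top}{48n}\Big)^{1/2}W_j.
$$

The stopping rule makes the square root well defined. Given the past, the columns of $X_j\Xi_j/\sqrt{48n}$ are independent Gaussians with covariance $X_jX_j^\top/(48n)$. The last term raises this covariance to exactly $3I/4$. Until stopping, the process therefore has the same transitions as the chain

$$
X_{j+1}=X_jR+\sqrt{3/4}\,\widetilde W_j,\qquad R=(I+B)/2,
$$

where the $\widetilde W_j$ are independent standard Gaussian matrices.

In this chain, the rows of $X_j$ are independent centered Gaussians with covariance
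$$\frac34\sum_{i<j}R^{2i}=(I-R^{2j})f(B)\preceq2I.$$
A $2n\times p$ standard Gaussian matrix has norm at most $3\sqrt{2n}$, except with probability $e^{-n}$. The stopping probability is thus at most $Te^{-n}$.

Finally, $\|R\|\le3/4$. The Kullback–Leibler divergence of the law of $X_T$ in this chain from $N(0,f(B))^{\otimes2n}$ is at most $Cnp(3/4)^{4T}$, which is negligible. The claim follows from Pinsker's inequality. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

Since $I/2\preceq\Omega\preceq(K+1)I$, we have
$$R^2(W)\asymp\lambda\|W^\top U\|_F^2/r.$$
In particular, $R^2(U)\asymp\lambda$.

For (a), Theorem 3.1 gives $\|\widehat L-L\|_F^2=o(r\lambda^2)$ with high probability. By Lemma A.3(b), there is an orthogonal matrix $O$ with
$$\|\widehat U-UO\|_F^2\le2(r-\|\widehat U^\top U\|_F^2)=o(r).$$
On $\mathbb O_{d,r}$, the map $W\mapsto W^\top LW(W^\top\Omega W)^{-1}$ is $C\lambda$-Lipschitz in Frobenius norm. Hence $|R^2(\widehat U)-R^2(U)|\le C\lambda\|\widehat U-UO\|_F/\sqrt r=o(\lambda)$.

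For (b), we have $\kappa=s$, and (3.1) gives $k=r_0=r$. The prior of Theorem 3.3 has $\Sigma\succeq I/2$. Apply part (a) of that theorem. ∎

### C.2 Proof of Theorem 4.2

Part (a) follows from Lemma B.1 and (B.3), since $L_{ee}=\|q_e\|^2$.

For (b), use the prior of Theorem 3.3, which has $\kappa=s$ and $r_0=k$. Every active edge has $\|q_e\|^2\ge\lambda k/(2s)$, so (3.2) gives the stated signal bound. Suppose an efficient algorithm recovered $S$ with nonvanishing probability. By Lemma B.2, running the iteration on its output would give squared error $O(sr_0/n)=o(r_0\lambda^2)$ with nonvanishing probability. This contradicts Theorem 3.3(b). ∎

## D Proof for Section 5

**Proof of Theorem 5.1.** By Lemma A.1, $(M_1)_{ee}-1$ is within $C_0\sqrt{\ell/n}$ of $L_{ee}$ for all $e$, with probability $1-O(d^{-5})$. This is the only property of rule 4 used in the upper bound.

For the lower bounds, define $k$ by (3.1) with $m=n$. Use the same matrices $L^{(1)}$ as before, now with $\sigma^2=1$ and no second scans. Lemma B.3 is unchanged.

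In Step 4 of Section B.3, take $F_0=N(0,1)^{\otimes2n}$ and $F_1=N(0,1+\delta/3)^{\otimes2n}$. Lemma A.4 applies because $\sqrt n\,\delta\le9/\ell^3$. It produces independent $u_i\sim N(0,I+\frac\delta3I_S)$ for $i\le2n$. By (B.1), the vectors $x_i=(y_i+\sqrt3\,u_i)/2$ have covariance $I+L$. Step 5 then proceeds as before.

In Section B.4, the matrix $H$ now has $2n$ blocks equal to $L$. Thus
$$\|H_J\|_F^2\le2n(a^2k\ell^2+\rho^2)|J|^2\le C\ell^{-5}|J|^2,$$
and the rest of that proof applies. ∎
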